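\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[top=2cm,bottom=2cm,left=2.2cm,right=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\VC}{VCdim}
\DeclareMathOperator{\alt}{alt}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\clip}{clip}

\begin{document}

\title{Neural Networks Definable in a Sharply o-Minimal Structure\\
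Can Have Arbitrarily Fast-Growing Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kratsios et al.\ proved that o-minimal gates give each fixed feedforward architecture finite sample complexity, and proposed \emph{sharp} o-minimality as the route to a quantitative version. We show that sharp o-minimality puts no limit on how the sample complexity grows with the architecture. For every function $\Lambda$, we construct one activation which generates a sharply o-minimal structure and for which networks with two inputs and $n\ge4$ hidden neurons have VC dimension at least $\Lambda(n)$. The activation is an arbitrarily small perturbation of hard tanh, and all weights are bounded by one. We also construct a computable activation of this kind for which the VC dimension eventually exceeds every computable function of $n$. The same growth occurs in the depth at width three, and in the sequence length with four parameters. As a consequence, a sharply o-minimal structure generated by one computable function need not be effectively o-minimal.
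\end{abstract}

\section{Introduction}

A single argument from mathematical logic certifies that multilayer perceptrons (MLPs), convolutional networks and transformers of fixed size can all learn. Kratsios, Cousins, S\'aez de Oc\'ariz Borde, Kim and Brugiapaglia~\cite[Theorem 3.1]{source} show that, when the gates are definable in an o-minimal structure, $C(K+\log(1/\delta))/\varepsilon^2$ samples suffice for agnostic classification. Here $C$ is universal and $K$ is the VC dimension. Their argument proves that $K$ is finite and gives no estimate of its size.

To obtain such estimates, they propose the stronger hypothesis of sharp o-minimality~\cite[Section 5.1]{source}. The proposal is well motivated. The standard sharply o-minimal structures are the semi-algebraic and the restricted Pfaffian ones, and piecewise polynomial and Pfaffian activations give VC bounds polynomial in the size of the network~\cite{GJ,KM}. Sharpness also excludes the lacunary power series which are the usual source of uncontrolled bounds in o-minimal geometry~\cite[Section 1.5.2]{BNZ}. This leads to the following question.

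\begin{center}
\fbox{\emph{For one fixed sharply o-minimal activation, how fast can $K$ grow with the size of the network?}}
\end{center}

We prove that it can grow \emph{arbitrarily fast}, already with one hidden layer (Theorem~\ref{thm:any}). For a suitable computable activation, it outgrows every computable function (Theorem~\ref{thm:comp}). In both results the activation is chosen once and is used at every network size. Most of the work goes into proving that it generates a sharply o-minimal structure, which requires polynomial bounds for all first-order formulas involving it.

\paragraph{Takeaways.}
The \emph{statistical takeaway} is that the finiteness of $K$ in~\cite{source} cannot be improved to any growth rate in the width, depth or sequence length, even under the stronger hypothesis proposed there. The \emph{logical takeaway} is that bounds which are polynomial in the degree of a formula place no limit on the dependence on its length, even in a structure with one computable generator.

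\section{Background and Preliminaries}

That o-minimality forces finite VC dimension goes back to Laskowski~\cite{Las}, and its use for networks to Macintyre and Sontag~\cite{MS}. Explicit rates are known for particular gates~\cite{GJ,KM,BHLM}. Recent examples are bounds logarithmic in the sequence length for hard attention~\cite{YSL} and polynomial in it for softmax attention~\cite{Dooley}. For general o-minimal gates, Usvyatsov~\cite{Usv} derives a sample bound almost linear in the number of weights, with a constant depending on the network. The closest positive result is due to Filmus et al.~\cite{Filmus}, who use sharp cell decomposition to obtain VC bounds of the form $\gamma(F)\log D$ for classes of format $F$ and degree $D$. In their setting $\gamma$ is computable. Our results show that the sharp axioms alone give no control of such a factor.

On the negative side, storing data in the activation is the idea behind the constructions of Sontag~\cite{Sontag} and Maiorov and Pinkus~\cite{MP}. Their networks have infinite VC dimension, so their activations are not o-minimal. The closest o-minimal example is the lacunary series of Binyamini, Novikov and Zak~\cite[Section 1.5.2]{BNZ}, in which subtracting a polynomial of low degree exposes a very large number of zeros. That same feature shows that the series belongs to no sharply o-minimal structure. Comte and Yomdin~\cite{CY} prove polynomial bounds for certain moderately lacunary and random series, for intersections of the graph with plane algebraic curves. Generic functions have been used to construct o-minimal structures by Le Gal~\cite{LeGal} and, computably, by Miller~\cite{Miller}. We also rely on generic coefficients.

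\subsection{Notation and Terminology}

Let $\I=[-1,1]$, and let $\clip(t)=\max\{-1,\min\{1,t\}\}$ be the hard tanh activation. The Chebyshev polynomials are defined by $T_m(\cos\theta)=\cos m\theta$. The \emph{level} of an integer $m\ge1$, and of $T_m$, is the exponent of $2$ in $m$. We set
\[
L_e=2^{e^2}\qquad(e\in\N_+).
\]
The VC dimension of a class of real functions $f$ means that of the sets $\{f>0\}$. A Lipschitz function is \emph{computable} if an algorithm evaluates it at any rational point to any requested accuracy.

\subsection{Background in Mathematical Logic: Sharp O-Minimality}

An expansion of the real field is \emph{o-minimal} if each definable subset of $\R$ has finitely many connected components. Sharp o-minimality bounds their number in terms of two integers, the \emph{format} $F$ and the \emph{degree} $D$.

\begin{definition}[Sharply o-Minimal Structure {\cite[Definition 1.9]{BNZ}}]\label{def:sharp}
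An o-minimal expansion of the real field is \emph{sharply o-minimal} if there are polynomials $P_F$ and collections $\Omega_{F,D}$, increasing in both indices and exhausting the definable sets, such that:
\begin{enumerate}
\item[(i)] a subset of $\R$ in $\Omega_{F,D}$ has at most $P_F(D)$ connected components;
\item[(ii)] if $A\subseteq\R^\ell$ is in $\Omega_{F,D}$, then $\ell\le F$, the complement of $A$ and its projection to $\R^{\ell-1}$ are in $\Omega_{F,D}$, and $A\times\R$ and $\R\times A$ are in $\Omega_{F+1,D}$;
\item[(iii)] finite unions and intersections of sets $A_i\in\Omega_{F_i,D_i}$ in $\R^\ell$ are in $\Omega_{\max F_i,\sum D_i}$;
\item[(iv)] the zero set of a real polynomial $P$ in $\ell$ variables is in $\Omega_{\ell,\deg P}$.
\end{enumerate}
It has \emph{sharp cell decomposition} if any $k$ subsets of $\R^\ell$ in $\Omega_{F,D}$ admit a compatible cylindrical decomposition into $\operatorname{poly}_F(D,k)$ cells of format $O_F(1)$ and degree $\operatorname{poly}_F(D)$.
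\end{definition}

We call an activation $\sigma$ \emph{sharp} if $\R_\sigma=(\R,<,+,\cdot,\sigma)$ is sharply o-minimal with sharp cell decomposition.

\subsection{The Networks and Their Activations}

\begin{definition}[Perturbed Hard Tanh]
Let $0<\eta<1$. An \emph{$\eta$-perturbation of hard tanh} is a function
\[
\sigma(t)=\clip(t)+\phi(\clip(t)),
\]
where $\phi$ is entire, is real on $\R$, and satisfies $|\phi|,|\phi'|\le\eta$ on $\I$.
\end{definition}

Such an activation is bounded, non-decreasing and $(1+\eta)$-Lipschitz. We study the networks
\[
\mathcal N^\sigma_n=\Big\{x\mapsto\sum_{j=1}^n c_j\,\sigma(\langle w_j,x\rangle)\ :\ w_j\in\mathbb S^1,\ c_j\in\{-1,0,1\}\Big\},
\]
with inputs on the unit circle $\mathbb S^1\subset\R^2$. They form a subfamily of the MLPs with one hidden layer of width $n$, so our lower bounds pass to that architecture. For hard tanh itself, the VC dimension is $O(n\log n)$~\cite{BHLM}.

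\paragraph{The Key Insight: Oscillations That Only Wide Networks Can Read.}
An activation can hold polynomials of arbitrary degree, each recoverable exactly by a network of prescribed width, and still be sharp.

\begin{proposition}[A Sharp Activation Can Store Any Sequence of Odd Polynomials]\label{prop:key}
Let $\eta\in(0,1)$ be rational, let $\mathcal E\subseteq\N_+$, and let $Q_e$, for $e\in\mathcal E$, be odd polynomials with rational coefficients. There are a sharp $\eta$-perturbation $\sigma$ of hard tanh and numbers $\alpha_e>0$ such that
\begin{equation}\label{eq:read}
\sum_{j=0}^{2L_e-1}(-1)^j\,\sigma\big(\cos(\theta-\pi j/L_e)\big)=\alpha_e\,Q_e(\cos L_e\theta)
\qquad(e\in\mathcal E,\ \theta\in\R).
\end{equation}
If $e\mapsto Q_e$ is a partial computable function with domain $\mathcal E$, then $\sigma$ can be taken computable.
\end{proposition}

The left side of~\eqref{eq:read} is a network of width $2L_e$. This width does not depend on the degree of $Q_e$.

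\section{Main Statistical Lower Bounds}

Our first theorem exceeds any prescribed rate at every width from four onwards.

\begin{theorem}[Sharp O-Minimality Implies No Rate]\label{thm:any}
For every $\Lambda:\N_+\to\N_+$ and every $\eta\in(0,1)$, there is a sharp $\eta$-perturbation $\sigma$ of hard tanh such that
\[
\Lambda(n)\le\VC(\mathcal N^\sigma_n)<\infty\qquad\text{for all }n\ge4.
\]
Consequently, for $0<\varepsilon,\delta<1/64$, every agnostic PAC learner for these classifiers needs at least $\Lambda(n)/(320\varepsilon^2)$ samples.
\end{theorem}

When $\Lambda$ grows uncomputably fast, this construction puts uncomputable information into $\sigma$. The next theorem shows that no such information is needed.

\begin{theorem}[A Computable Sharp Activation With No Computable Rate]\label{thm:comp}
For every $\eta\in(0,1)$, there is a computable sharp $\eta$-perturbation $\sigma$ of hard tanh such that, for every computable $\Lambda:\N_+\to\N_+$,
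\[
\Lambda(n)<\VC(\mathcal N^\sigma_n)<\infty\qquad\text{for all sufficiently large }n.
\]
\end{theorem}

For this activation, every width has a sufficient sample size at $\varepsilon=\delta=1/100$, but no algorithm produces one from the width.

\paragraph{Intuition of Proofs: What a Short Formula Can See.}
We take $\phi=\sum_ka_kh_k$, where $h_k$ is a polynomial of degree at most $k$ and the $a_k$ are generic and very small. The stored polynomials occupy the levels $1,4,9,\dots$. The Chebyshev polynomials of all other levels serve as a mask. The alternating sum~\eqref{eq:read} isolates one level, and so removes the mask.

A formula of fixed shape, with polynomials of degree $D$, cannot do this. Each boundary point of the set it defines is determined by boundedly many short pieces of the graph of $\phi$. These points are counted by the sign changes of a min--max expression. For generic coefficients, the largest possible count responds to only $\operatorname{poly}(D)$ values of $\phi$ at a time. On that many points, lying in a few short pieces, every late term of the series can be imitated by earlier terms of the mask. The count therefore stops changing after $\operatorname{poly}(D)$ terms. At that stage the partial sum has degree $\operatorname{poly}(D)$, and semi-algebraic bounds apply.

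\paragraph{Scope and Limitations.}
The activations are designed for the purpose, and the theorems give no new lower bound for ReLU, tanh or GELU. The margins of the shattering networks are tiny, so the results concern exact real arithmetic, which is the setting of~\cite{source}. We verify Definition~\ref{def:sharp} and sharp cell decomposition. We make no claim about the optional axiom of sharp derivatives, also discussed in~\cite{BNZ}.

\section{From Width to Other Settings: Depth, Sequence Length, Regression and Logic}

\paragraph{Depth and Sequence Length.}
The sum~\eqref{eq:read} can be accumulated across layers or across tokens. In the second case, the number of parameters stays fixed.

\begin{corollary}[Residual Networks and Average Pooling]\label{cor:arch}
For the activation constructed in Theorem~\ref{thm:any}, each of the following classes has VC dimension at least $\Lambda(n)$ for all $n\ge4$.
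\begin{enumerate}
\item[(i)] \textbf{Depth $n$, width three:} start from $(x,0)\in\R^2\times\R$, apply $n$ blocks $(x,z)\mapsto(x,z+c_j\sigma(\langle w_j,x\rangle))$, and output $z$.
\item[(ii)] \textbf{Sequence length $n$, four parameters:} for $w,w'\in\R^2$, map the tokens $x_1,\dots,x_n\in\R^2$ to
\[
\frac1n\sum_{t=1}^n\big(\sigma(\langle w,x_t\rangle)-\sigma(\langle w',x_t\rangle)\big).
\]
\end{enumerate}
For the activation constructed in Theorem~\ref{thm:comp}, both VC dimensions eventually exceed every computable function of $n$.
\end{corollary}

The model in (ii) is also a mean readout on a graph with $n$ nodes, and a $1\times1$ convolution followed by global average pooling.

\paragraph{Regression.}
The constant in the regression guarantee~\cite[Theorem 3.2]{source} is just as uncontrolled.

\begin{corollary}[Clipped Square Loss]\label{cor:reg}
Take the activation constructed in Theorem~\ref{thm:any} and the loss $\min\{1,(y-y')^2\}$, and allow real output weights $c_j$. For each $n\ge4$ there is a distribution such that, on every sample of size at most $\Lambda(n)/2$ from its support, some network of width $n$ has empirical risk at most $1/100$ and population risk at least $1/2$.
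\end{corollary}

\paragraph{Effective O-Minimality.}
Effective o-minimality~\cite{BS,Bin} asks for bounds on the number of components that can be computed from the defining formula. A sharp filtration supplies such bounds when its polynomials $P_F$ are given effectively; cf.~\cite[Section 1.5]{Bin}. In general, no choice of filtration achieves this.

\begin{corollary}[Sharp Does Not Imply Effective]\label{cor:eff}
Let $\sigma$ be the computable sharp activation constructed in Theorem~\ref{thm:comp}. No algorithm takes a parameter-free formula of $\R_\sigma$ in one free variable and returns an upper bound for the number of components of the set it defines. In particular, $\R_\sigma$ is not effectively o-minimal.
\end{corollary}

\section{Conclusion}

Sharp o-minimality controls the effect of raising the degrees in a formula of fixed shape. Adding neurons, layers or tokens changes the shape. We showed that the resulting growth in sample complexity can be arbitrarily fast for one fixed activation, and uncomputably fast for a computable one.

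\paragraph{The Practical Takeaway.}
A distribution-free bound that is uniform in the size of the model needs further information about the gates, such as the differential equations used in~\cite{KM}. Sharpness, monotonicity, computability and closeness to a standard activation do not suffice, even together.

\subsection{Future Work}

\paragraph{Axioms That Do Give Rates.}
We do not know whether the examples survive the axiom of sharp derivatives. More generally, it would be useful to find a geometric condition on a structure which forces polynomial VC bounds for every definable activation and does not refer to differential equations.

\begin{thebibliography}{99}\small
\bibitem{AB} M. Anthony and P. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.
\bibitem{BHLM} P. Bartlett, N. Harvey, C. Liaw and A. Mehrabian. Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. \emph{J. Mach. Learn. Res.} 20, 2019.
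\bibitem{Basu} S. Basu. Combinatorial complexity in o-minimal geometry. \emph{Proc. London Math. Soc.} 100, 2010.
\bibitem{BPR} S. Basu, R. Pollack and M.-F. Roy. \emph{Algorithms in Real Algebraic Geometry}, 2nd ed. Springer, 2006.
\bibitem{BS} A. Berarducci and T. Servi. An effective version of Wilkie's theorem of the complement and some effective o-minimality results. \emph{Ann. Pure Appl. Logic} 125, 2004.
\bibitem{Bin} G. Binyamini. Log-Noetherian functions. arXiv:2405.16963.
\bibitem{BNZ} G. Binyamini, D. Novikov and B. Zak. Sharply o-minimal structures and sharp cellular decomposition. arXiv:2209.10972, version of February 2026.
\bibitem{BV} G. Binyamini and N. Vorobjov. Effective cylindrical cell decompositions for restricted sub-Pfaffian sets. \emph{Int. Math. Res. Not.}, 2022.
\bibitem{BDLS} J. Bolte, A. Daniilidis, A. Lewis and M. Shiota. Clarke subgradients of stratifiable functions. \emph{SIAM J. Optim.} 18, 2007.
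\bibitem{Clarke} F. Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.
\bibitem{CY} G. Comte and Y. Yomdin. Zeroes and rational points of analytic functions. arXiv:1608.02455.
\bibitem{DvdD} J. Denef and L. van den Dries. $p$-adic and real subanalytic sets. \emph{Ann. of Math.} 128, 1988.
\bibitem{Dooley} G. Dooley, A. Yang, Y. J. Zhu, D. Chiang, P. Cholak and A. Pillay. VC dimension and expressivity of real-valued transformers. arXiv:2609.31999.
\bibitem{vdD} L. van den Dries. \emph{Tame Topology and O-minimal Structures}. Cambridge University Press, 1998.
\bibitem{Filmus} Y. Filmus, S. Moran, E. Nesterova, N. Rosenfeld and A. Shlimovich. Strategic PAC learnability via geometric definability. arXiv:2605.13426.
\bibitem{GJ} P. Goldberg and M. Jerrum. Bounding the Vapnik--Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning} 18, 1995.
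\bibitem{KM} M. Karpinski and A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. \emph{J. Comput. System Sci.} 54, 1997.
\bibitem{source} A. Kratsios, G. Cousins, H. S\'aez de Oc\'ariz Borde, B. J. Kim and S. Brugiapaglia. Every feedforward neural network definable in an o-minimal structure has finite sample complexity. arXiv:2605.07097.
\bibitem{Las} M. Laskowski. Vapnik--Chervonenkis classes of definable sets. \emph{J. London Math. Soc.} 45, 1992.
\bibitem{LeGal} O. Le Gal. A generic condition implying o-minimality for restricted $C^\infty$-functions. \emph{Ann. Fac. Sci. Toulouse Math.} 19, 2010.
\bibitem{MS} A. Macintyre and E. Sontag. Finiteness results for sigmoidal ``neural'' networks. \emph{STOC}, 1993.
\bibitem{MP} V. Maiorov and A. Pinkus. Lower bounds for approximation by MLP neural networks. \emph{Neurocomputing} 25, 1999.
\bibitem{Mar} J. Ma\v{r}\'ikov\'a. The structure on the real field generated by the standard part map on an o-minimal expansion of a real closed field. \emph{Israel J. Math.} 171, 2009.
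\bibitem{Miller} D. J. Miller. Constructing o-minimal structures with decidable theories using generic families of functions from quasianalytic classes. arXiv:1008.2575.
\bibitem{Sontag} E. Sontag. Feedforward nets for interpolation and classification. \emph{J. Comput. System Sci.} 45, 1992.
\bibitem{Usv} A. Usvyatsov. On sample complexity of neural networks. arXiv:1910.11080.
\bibitem{Wilkie} A. Wilkie. A theorem of the complement and some new o-minimal structures. \emph{Selecta Math.} 5, 1999.
\bibitem{YSL} C. Yang, N. Srebro and Z. Li. Tight sample complexity of transformers. arXiv:2606.09731.
\end{thebibliography}

\appendix

\section{Additional Background}

We state here the results from the literature on which the proofs depend. The first collects standard facts about the o-minimal structure $\R_{\mathrm{an}}$ generated by restricted analytic functions.

\begin{fact}[O-Minimal Geometry {\cite{DvdD,vdD}}]\label{fact:omin}
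Sets and functions definable in $\R_{\mathrm{an}}$ admit cell decompositions. In a definable family of continuous functions of one variable, the number of intervals of monotonicity is uniformly bounded. A non-empty definable set $X$ satisfies $\dim(\overline X\setminus X)<\dim X$. Hence, if a non-empty definable set $C$ is partitioned into finitely many cells, every point of $C$ outside a set of dimension less than $\dim C$ has a neighbourhood in $C$ contained in one cell.
\end{fact}

A filtration is \emph{presharp} if it satisfies Definition~\ref{def:sharp} with two changes. Only unions and intersections of two sets are considered, and each complement, projection, union or intersection may raise the format by one.

\begin{fact}[Presharp Suffices {\cite[Theorem 1.16 and Lemma 1.21]{BNZ}}]\label{fact:presharp}
An o-minimal expansion of the real field with a presharp filtration also has a sharp filtration with sharp cell decomposition. If the structure is generated by a set $\Gamma\subseteq\R^2$, there is a smallest filtration of it with $\Gamma\in\Omega_{2,1}$ that satisfies all the presharp axioms other than (i).
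\end{fact}

\begin{fact}[Semi-Algebraic Geometry {\cite[Chapters 2 and 11]{BPR}}]\label{fact:sa}
Every parameter-free first-order formula over the real field can be converted algorithmically into a Boolean combination of sign conditions on rational polynomials. A subset of $\R$ defined by a first-order formula with real coefficients, involving at most $\ell$ variables and $\ell$ polynomials of degree at most $D\ge1$, has at most $(2D)^{C(\ell)}$ components.
\end{fact}

\begin{fact}[Clarke Subdifferentials]\label{fact:clarke}
Let $f:\R^m\to\R$ be locally Lipschitz, with Clarke subdifferential $\partial f$.
\begin{enumerate}
\item[(i)] For any null set, $\partial f(x)$ is the convex hull of the limits of $\nabla f$ along sequences of differentiability points that tend to $x$ and avoid that set~\cite[Theorem 2.5.1]{Clarke}.
\item[(ii)] If $g$ is $C^1$ near $x$ and $f-g$ has a local maximum at $x$, then $\nabla g(x)\in\partial f(x)$~\cite[Section 2.3]{Clarke}.
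\item[(iii)] If $f$ is semi-algebraic, then $\R^m$ has a finite partition into semi-algebraic $C^1$ manifolds such that $\partial f(x)$ lies in a translate of the normal space at $x$ of the manifold containing $x$~\cite[Proposition 4 and Lemma 8]{BDLS}.
\end{enumerate}
\end{fact}

\begin{fact}[Agnostic Lower Bound {\cite[Theorem 5.2]{AB}}]\label{fact:pac}
For $0<\varepsilon,\delta<1/64$, every agnostic PAC learner for a class of VC dimension $K$ needs at least $K/(320\varepsilon^2)$ samples.
\end{fact}

\section{Proofs}

\subsection{Proof of the Key Insight}

We prove Proposition~\ref{prop:key} in five steps. In the first two, $\phi:\I\to\I$ is the restriction of an arbitrary entire function. Write $\Gamma$ for its graph, and $\Gamma_J=\Gamma\cap(J\times\I)$ for a closed interval $J\subseteq\I$. Definability refers to $\R_{\mathrm{an}}$. Neighbourhoods and boundaries are taken relative to the cubes $\I^j$.

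A \emph{template} is a first-order formula whose variables range over $\I$ and whose atomic formulas use $\le$ and finitely many predicate symbols. Each symbol is either a \emph{polynomial symbol} or a binary \emph{graph symbol}, and unused symbols are allowed. An \emph{interpretation of degree $D$} assigns to each polynomial symbol the zero set of a real polynomial of degree at most $D$, and to each graph symbol a piece $\Gamma_J$.

\subsubsection*{Step 1: A Boundary Point Depends on Few Pieces of the Graph}

The next lemma rests on the pairwise nature of cylindrical decomposition, used in the o-minimal setting in~\cite{Basu,BV}. What matters for us is that $r$ does not depend on the cover.

\begin{lemma}[Localization]\label{lem:local}
For each template $\Phi$ with one free variable, there are $r\in\N_+$ and a finite set $\mathcal T$ of templates, each with one free variable and $r$ graph symbols, such that the following holds. Let $\mathcal J$ be a finite cover of $\I$ by closed subintervals. Let $X$ be defined by $\Phi$ under an interpretation of degree $D$ in which every graph symbol is $\Gamma$. Then the boundary of $X$ is covered by at most $C(\Phi,|\mathcal J|)$ finite sets, each defined by a member of $\mathcal T$ under an interpretation of degree $D$ with intervals from $\mathcal J$.
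\end{lemma}

\begin{proof}
\emph{A construction for pairs.} Let $A,B\subseteq\I^{j+1}$ be definable. Let $Z(A,B)$ consist of the points $(u,y)\in\I^j\times\I$ such that $y=\pm1$ or $y$ is a boundary point of one of the fibres $A_u,B_u$. The fibres of $Z(A,B)$ are finite. Call the pair \emph{trivial over} $C\subseteq\I^j$ if the part of $Z(A,B)$ over $C$ is the union of the graphs of continuous functions $-1=\zeta_0<\dots<\zeta_m=1$, and $\one_A,\one_B$ are constant on each graph and on each band between consecutive graphs. Call $u\in C$ \emph{regular for $C$} if the pair is trivial over a neighbourhood of $u$ in $C$.

Regularity can be expressed without mentioning $m$. It holds if and only if every point $(u,y)$, $y\in\I$, has an open box neighbourhood $U\times Y$ such that, inside $(U\cap C)\times Y$, one of the following is true:
\begin{itemize}
\item $Z(A,B)$ is empty, and $\one_A,\one_B$ are constant;
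\item $Z(A,B)$ is the graph of a continuous function on $U\cap C$, and $\one_A,\one_B$ are constant on the graph, constant above it, and constant below it.
\end{itemize}
Necessity is clear. For sufficiency, the boxes at the finitely many points of $Z(A,B)$ over $u$ provide the graphs, and compactness of $\I$ excludes other points of $Z(A,B)$ over a small neighbourhood of $u$. The indicators are constant on each vertical segment of a band, so their values on the band are the values just above its lower graph. Thus regularity is expressed by one fixed formula in $A,B,C$ and $\le$.

Put $C_0=\I^j$, and let $C_{i+1}$ be the set of points of $C_i$ that are not regular for $C_i$. In a cell decomposition compatible with $A$, $B$, $Z(A,B)$ and $C_i\times\I$, the pair is trivial over each base cell. By Fact~\ref{fact:omin}, $\dim C_{i+1}<\dim C_i$ whenever $C_i\ne\emptyset$. Hence $C_{j+1}=\emptyset$. We write $C_i(A,B)$ for these sets.

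\emph{Removing the quantifiers.} Put $\Phi$ in prenex form, with free variable $x_1$ and quantified variables $x_2,\dots,x_\ell$ in this order. Let $\mathcal A_\ell$ be the family of subsets of $\I^\ell$ defined by its atomic formulas, where each graph atom contributes one set for each piece $\Gamma_J$, $J\in\mathcal J$. Recursively, set
\[
\mathcal A_j=\{C_i(A,B):A,B\in\mathcal A_{j+1},\ 0\le i\le j\}.
\]
Call a subset of $\I^j$ \emph{adapted} if its indicator is constant on every connected set on which the indicators of all members of $\mathcal A_j$ are constant. The quantifier-free part of $\Phi$ defines an adapted set, and complements of adapted sets are adapted. We claim that the projection to $\I^j$ of an adapted set $Y\subseteq\I^{j+1}$ is adapted.

Let $C\subseteq\I^j$ be connected, with all indicators from $\mathcal A_j$ constant on it. For each pair $A,B\in\mathcal A_{j+1}$, we have $C\subseteq C_i(A,B)\setminus C_{i+1}(A,B)$ for some $i$. The pair is therefore locally trivial over $C$, and so trivial over $C$ by connectedness. Again by connectedness, each graph of $Z(A,A)$ and each graph of $Z(B,B)$ is one of the graphs of $Z(A,B)$. Any two such graphs are thus equal or disjoint. All of them together cut $C\times\I$ into graphs and bands which are connected and project onto $C$, and on which all indicators from $\mathcal A_{j+1}$ are constant. The part of $Y$ over $C$ is a union of some of these pieces, so its projection is $C$ or is empty. This proves the claim.

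It follows that $X$ is adapted. Its boundary is therefore contained in the union of the boundaries of the members of $\mathcal A_1$. These boundaries are finite, and their number is bounded in terms of $\Phi$ and $|\mathcal J|$. Each is defined from at most $2^{\ell-1}$ members of $\mathcal A_\ell$, by a formula from a finite list depending only on $\Phi$. Take $r=2^{\ell-1}$.
\end{proof}

\subsubsection*{Step 2: From Formulas to Min--Max Expressions}

A \emph{min--max expression} is built from variables, from \emph{slots} for real constants, and from terms $g_{\mathsf R}(x_{i_1},\dots,x_{i_\ell})$, with one function symbol $g_{\mathsf R}$ for each predicate symbol $\mathsf R$. The allowed operations are $+,-,\times$, binary $\min$ and $\max$, and $\min_{y\in\I}$ and $\max_{y\in\I}$. Under an interpretation, we put
\begin{equation}\label{eq:atoms}
g_{\mathsf R}=|P|\ \text{ if }\mathsf R\text{ is }\{P=0\},\qquad
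g_{\mathsf R}(x,y)=\dist(x,J)+|y-\phi(\pi_Jx)|\ \text{ if }\mathsf R\text{ is }\Gamma_J,
\end{equation}
where $\pi_Jx$ is the point of $J$ nearest to $x$. For $X\subseteq\I^j$, let $d_X=\min\{1,\dist(\cdot,X)\}$ in the sup norm, with $d_\emptyset=1$.

The treatment of complements in the next lemma is modelled on Wilkie's theorem of the complement~\cite{Wilkie} and on the analysis of standard parts in~\cite{Mar}.

\begin{lemma}[Uniform Approximation]\label{lem:minmax}
For each template $\Psi$ with one free variable, there is a min--max expression $\mathsf S$ with the following property. Under any interpretation, if $X$ is the set defined by $\Psi$, then $d_X$ is a uniform limit of functions obtained by filling the slots of $\mathsf S$.
\end{lemma}

\begin{proof}
All sets and functions below depend on the interpretation. Call a function on a cube \emph{approximable} if it is a uniform limit of fillings of one expression, and that expression does not depend on the interpretation. The allowed operations commute with uniform limits of bounded functions, so they preserve approximability. A uniform limit of functions approximable by the same expression is approximable by it too.

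Call a definable set \emph{basic} if it is the zero set of a non-negative definable approximable function. Basic sets are closed. They include the sets defined by atomic formulas, and they are preserved by finite unions, finite intersections, products with $\I$ and coordinate projections. If $A=\{f=0\}$ is basic, then
\[
\min\Big\{1,\ \min_y\big(\|x-y\|_\infty+cf(y)\big)\Big\}\uparrow d_A(x)\qquad(c\to\infty).
\]
The convergence is uniform by Dini's theorem, so $d_A$ is approximable. If $A$ and $B=\{f=0\}$ are basic, the sets $A_\epsilon=A\cap\{f\ge\epsilon\}$ are basic, with one expression for all $\epsilon>0$. As $\epsilon\downarrow0$, we have $d_{A_\epsilon}\downarrow d_{A\setminus B}$, again uniformly. Hence
\begin{equation}\label{eq:diff}
d_{A\setminus B}\text{ is approximable, and }\overline{A\setminus B}\text{ is basic.}
\end{equation}
It now suffices to write $X$ as a union of differences of basic sets, whose number does not depend on the interpretation. Such unions are closed under Boolean operations, so it remains to treat a projection $Y=\pi(A\setminus B)\subseteq\I^j$, where $A$ and $B=\{f=0\}$ are basic in $\I^{j+1}$.

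Consider the basic set
\[
H=\{(u,t)\in\I^j\times\I:\ \text{there is }y\text{ with }(u,y)\in A\text{ and }t\le f(u,y)\},
\]
and the definable function $\gamma(u)=\max(\{0\}\cup H_u)$. Then $Y=\{\gamma>0\}$. For a basic set $C\subseteq\I^j$, put
\[
C^+=\overline{Y\cap C}=\pi\Big(\overline{(A\cap(C\times\I))\setminus B}\Big),\qquad
C^-=\Big\{u:(u,0)\in\overline{(C\times(0,1])\setminus H}\Big\},\qquad C'=C^+\cap C^-.
\]
By~\eqref{eq:diff}, these are basic subsets of $C$. Since $C\cap Y\subseteq C^+$ and $C\setminus Y\subseteq C^-$, we have
\[
Y\cap(C\setminus C')=C^+\setminus C'.
\]
Suppose $C\ne\emptyset$. By Fact~\ref{fact:omin}, every $u\in C$ outside a set of smaller dimension has a neighbourhood in $C$ on which $\gamma$ either vanishes or is bounded below by a positive constant. In the first case $u\notin C^+$, and in the second $u\notin C^-$. Thus $\dim C'<\dim C$. Starting from $C_0=\I^j$ and setting $C_{i+1}=C_i'$, we obtain $C_{j+1}=\emptyset$ and $Y=\bigcup_{i=0}^j(C_i^+\setminus C_{i+1})$.
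\end{proof}

\subsubsection*{Step 3: Stability of the Number of Sign Changes}

A \emph{test} $\tau$ is a min--max expression with one free variable and at least one graph symbol, together with a closed interval $J\subseteq\I$ with algebraic endpoints for each graph symbol. Its \emph{window} $W_\tau$ is the union of these intervals. For $D\ge1$, let $z\in\R^d$ list the values of the slots and the coefficients of the polynomials of degree at most $D$. The dimension $d$ is a polynomial in $D$.

For a continuous $q:\I\to\R$, let $f_{\tau,D}(x,z,q)$ be the value of the expression, with $q$ in place of $\phi$ in~\eqref{eq:atoms}. Define
\[
\alt_{\tau,D}(q)=\sup\big\{M:\ \text{for some }z\text{ and }x_1<\dots<x_M\text{ in }\I,\ \ (-1)^if_{\tau,D}(x_i,z,q)>0\text{ for all }i\big\}.
\]
The inequalities are strict, so they persist under small changes of $q$. Therefore
\begin{equation}\label{eq:lsc}
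\alt_{\tau,D}(q)\le\liminf_k\alt_{\tau,D}(q_k)\qquad\text{if }q_k\to q\text{ uniformly.}
\end{equation}
If $q$ is a polynomial, then $\{x:f_{\tau,D}(x,z,q)>0\}$ is defined over the real field by a formula whose shape depends only on the expression. Fact~\ref{fact:sa} gives
\begin{equation}\label{eq:poly}
\alt_{\tau,D}(q)\le(2(D+k))^{C_\tau}\qquad\text{if }\deg q\le k.
\end{equation}

Fix $\tau$ and rational polynomials $h_1,\dots,h_k$. Put $\mathbf h=(h_1,\dots,h_k)$ and $q_u=\sum_ju_jh_j$ for $u\in\R^k$. Let $\Sigma_\kappa\subseteq\R^k$ be the closure of
\[
\Big\{\sum_{i=1}^\kappa c_i\mathbf h(t_i):\ c_i\in\R,\ t_i\in W_\tau\Big\}.
\]
Call a locally Lipschitz semi-algebraic function $f(w,u)$ on $\R^m\times\R^k$ \emph{$\kappa$-sparse} if $\nabla_uf\in\Sigma_\kappa$ almost everywhere.

\begin{lemma}[Sparse Gradients]\label{lem:sparse}\leavevmode
\begin{enumerate}
\item[(i)] The sum, difference and product of a $\kappa$-sparse and a $\kappa'$-sparse function are $(\kappa+\kappa')$-sparse.
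\item[(ii)] If a locally Lipschitz semi-algebraic function is the maximum, attained at every point, of countably many $\kappa$-sparse functions, then it is $\kappa$-sparse.
\item[(iii)] If $f(y,w,u)$ is $\kappa$-sparse and $B\subseteq\R^d$ is a compact box, then $g=\max_{y\in B}f$ is $(d+1)\kappa$-sparse.
\end{enumerate}
Parts (ii) and (iii) also hold for minima.
\end{lemma}

\begin{proof}
Part (i) follows from $\Sigma_\kappa+\Sigma_{\kappa'}\subseteq\Sigma_{\kappa+\kappa'}$. In (ii), all the functions are differentiable at almost every point. At such a point, the maximum has the same gradient as any function attaining it, because their difference has a minimum there.

For (iii), note that $g$ is locally Lipschitz and semi-algebraic. Let $\xi=(w,u)$ range over an open ball $U$. Let $B'$ be the open $1$-neighbourhood of $B$, and let $\beta$ be a Lipschitz constant of $f$ on $B'\times U$. The function $\tilde f=f-\beta\dist(y,B)$ is $\kappa$-sparse. It satisfies $\tilde f(y,\xi)\le g(\xi)$ on $B'\times U$, with equality at any maximizer $y^*\in B$. Being semi-algebraic, $g$ is $C^1$ near almost every $\xi$. For such $\xi$, Fact~\ref{fact:clarke}(ii) gives
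\[
(0,\nabla g(\xi))\in\partial\tilde f(y^*,\xi).
\]
Apply Fact~\ref{fact:clarke}(iii) to $\tilde f$. The manifolds of codimension greater than $d$ project to null sets of $\xi$. So, for almost every $\xi$, the set $\partial\tilde f(y^*,\xi)$ lies in an affine space of dimension at most $d$. By Fact~\ref{fact:clarke}(i), it is the convex hull of vectors whose $u$-components lie in the closed set $\Sigma_\kappa$. Carath\'eodory's theorem writes $(0,\nabla g(\xi))$ as a convex combination of $d+1$ of them. Hence $\nabla_ug(\xi)\in\Sigma_{(d+1)\kappa}$. The statements for minima follow by changing signs.
\end{proof}

Say that $h_k$ is \emph{$\kappa$-interpolable on $W$} if there is $c<\infty$ such that, for all $t_1,\dots,t_\kappa\in W$, some $b_1,\dots,b_{k-1}\in[-c,c]$ satisfy
\[
h_k(t_i)=\sum_{j<k}b_jh_j(t_i)\qquad(1\le i\le\kappa).
\]
The constant $c$ may depend on everything except the points $t_i$.

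\begin{lemma}[Stability]\label{lem:stable}
For each test $\tau$ there is a polynomial $\kappa_\tau$ with the following property. Let $h_1,\dots,h_k$ be rational polynomials such that $h_k$ is $\kappa_\tau(D)$-interpolable on $W_\tau$. Let $a_1,\dots,a_{k-1}$ be algebraically independent over $\Q$, and put $q=\sum_{j<k}a_jh_j$. Then
\[
\alt_{\tau,D}(q+sh_k)=\alt_{\tau,D}(q)\qquad\text{for all sufficiently small }s>0.
\]
\end{lemma}

\begin{proof}
With $q_u$ in place of $\phi$, the functions~\eqref{eq:atoms} are defined for all real arguments and are $1$-sparse. By Lemma~\ref{lem:sparse} and induction on the expression, $f(x,z,u)=f_{\tau,D}(x,z,q_u)$ is $\kappa_0$-sparse, where $\kappa_0$ depends only on the expression. We set
\[
\kappa=\kappa_\tau(D)=2\kappa_0(d+1).
\]

Fix $M\ge1$ and let $E=\{u\in\R^k:\alt_{\tau,D}(q_u)\ge M\}$. This set is definable in the real field without parameters. Put
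\[
H(z,u)=\max\Big\{0,\ \max_{-1\le x_1\le\dots\le x_M\le1}\ \min_i\,(-1)^if(x_i,z,u)\Big\}.
\]
For disjoint closed intervals $B_1<\dots<B_M$ in $\I$ with rational endpoints, the function
\[
\max\Big\{0,\ \min_i\ \max_{x\in B_i}\,(-1)^if(x,z,u)\Big\}
\]
is $2\kappa_0$-sparse and is at most $H$. At every point, one of these countably many functions equals $H$, since the optimal $x_i$ are distinct whenever $H>0$. By Lemma~\ref{lem:sparse}(ii), $H$ is $2\kappa_0$-sparse, \emph{whatever the value of $M$}. Hence the functions
\[
G_R(u)=\min\Big\{1,\ R\max_{z\in[-R,R]^d}H(z,u)\Big\}\qquad(R>0)
\]
are $\kappa$-sparse. They take values in $[0,1]$ and converge pointwise to $\one_E$ as $R\to\infty$.

Interpolability implies $|\lambda_k|\le c\sum_{j<k}|\lambda_j|$ for every $\lambda=\sum_{i\le\kappa}c_i\mathbf h(t_i)$ with $t_i\in W_\tau$, and hence for every $\lambda\in\Sigma_\kappa$. Therefore
\[
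|\partial_kG_R|\le c\sum_{j<k}|\partial_jG_R|\qquad\text{almost everywhere.}
\]
The function $G_R(u)$ is semi-algebraic jointly in $(R,u)$. By Fact~\ref{fact:omin}, its total variation along any line is at most some $m$, independent of $R$ and of the line. For a unit cube $B\subseteq\R^{k-1}$ and $s>0$, Fubini's theorem gives
\[
\int_B|G_R(v,s)-G_R(v,0)|\,dv\le\int_{B\times[0,s]}|\partial_kG_R|\le c\sum_{j<k}\int_{B\times[0,s]}|\partial_jG_R|\le ckms.
\]
Let $R\to\infty$ and then $s\downarrow0$. The limit $\one_E(v,0^+)$ exists because $E$ is semi-algebraic, and dominated convergence shows that it equals $\one_E(v,0)$ for almost every $v$. The exceptional set is null and is definable without parameters. By Fact~\ref{fact:sa}, it lies in the zero set of a non-zero rational polynomial. Thus it does not contain $(a_1,\dots,a_{k-1})$. By~\eqref{eq:poly}, only finitely many values of $M$ need to be considered, and the lemma follows.
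\end{proof}

\subsubsection*{Step 4: The Mask Imitates Every Late Term}

We now fix the data of Proposition~\ref{prop:key}. Call the levels $1,4,9,\dots$ \emph{reserved}, and all other levels, including $0$, \emph{free}. An odd polynomial is a linear combination of the $T_m$ with $m$ odd, and $T_m\circ T_L=T_{mL}$. Thus $Q_e\circ T_{L_e}$ is a combination of Chebyshev polynomials of level exactly $e^2$. Choose a sequence $(h_k)_{k\ge1}$ as follows:
\begin{itemize}
\item $h_{2m-1}=T_m$ if the level of $m$ is free, and $h_{2m-1}=0$ otherwise;
\item each $Q_e\circ T_{L_e}$, $e\in\mathcal E$, is placed at its own even index $k_e$, which is at least its degree;
\item all remaining terms are $0$.
\end{itemize}
In particular, $\deg h_k\le k$.

\begin{lemma}[Interpolation on Small Windows]\label{lem:interp}
For each $r\in\N_+$ there are a finite cover $\mathcal J_r$ of $\I$ by closed subintervals with algebraic endpoints and an integer $C_r$ such that the following holds. If $W$ is a union of at most $r$ members of $\mathcal J_r$, $\kappa\ge1$ and $k>C_r\kappa$, then $h_k$ is $\kappa$-interpolable on $W$.
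\end{lemma}

\begin{proof}
Choose $e\ge1$ with $4^e>2r$. Put $p=2L_e$ and $L=L_{e+1}=4^ep$. Every multiple of $p$ that is not a multiple of $L$ has a free level. Let $\mathcal J_r$ consist of the images under $\cos$ of the intervals $[\pi l/L,\pi(l+1)/L]$, $0\le l<L$. Take $C_r\ge6L$ larger than all $k_{e'}$ with $e'\in\mathcal E$ and $e'\le e$.

Let $V$ be the span of the $T_m$ of free level with $1\le m\le3L\kappa$. For $k>C_r\kappa$, all these $T_m$ precede $h_k$. Given $t_1,\dots,t_\kappa\in W$, it suffices to find $v\in V$ that agrees with $h_k$ at the $t_i$ and has coefficients bounded independently of the $t_i$. By the choice of $C_r$, one of two cases occurs.

\emph{Case 1: $h_k=T_{m'}\circ T_{2^\nu}$, where $m'$ is odd, $\nu$ is free and $2^\nu<L$.} Let $\rho(s)$ be the remainder of the odd polynomial $T_{m'}(s)$ on division by the even monic polynomial $\prod_i(s^2-T_{2^\nu}(t_i)^2)$. Then $\rho$ is odd and has degree less than $2\kappa$. Its coefficients are polynomials in the $t_i$, so they are bounded. Take $v=\rho\circ T_{2^\nu}$.

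\emph{Case 2: $h_k=Q\circ T_L$ for some polynomial $Q$.} Consider
\[
\omega(t)=\prod_{i=1}^\kappa\big(T_p(t)-T_p(t_i)\big)^2\ge0.
\]
All indices in its Chebyshev expansion are multiples of $p$. Write $\omega=\bar\omega\circ T_L-\psi$, where $\bar\omega\circ T_L$ collects the terms whose indices are multiples of $L$, including the constant term. Then $\psi$ involves only free levels, and
\begin{equation}\label{eq:avg}
\bar\omega(\cos L\theta)=\frac1L\sum_{j=0}^{L-1}\omega\big(\cos(\theta+2\pi j/L)\big).
\end{equation}

We claim that this average is positive. If $\omega(\cos\vartheta)=0$, then $p\vartheta\equiv\pm p\arccos t_i\pmod{2\pi}$ for some $i$. Thus $p\vartheta$ lies in one of $2r$ fixed arcs of length $\pi p/L=\pi/4^e$. The angles $p(\theta+2\pi j/L)$ take $4^e$ values modulo $2\pi$, spaced $2\pi/4^e$ apart, and each arc contains at most one of them. Since $4^e>2r$, some term of~\eqref{eq:avg} is positive.

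Hence $\bar\omega(s)>0$ for all $s\in\I$ and all $(t_i)\in W^\kappa$. It is a polynomial in $(s,t_1,\dots,t_\kappa)$, and $\I\times W^\kappa$ is compact. So the derivatives of $Q/\bar\omega$ of order less than $\kappa$ are bounded on $\I$, uniformly in the $t_i$. Let $\rho$ be the Lagrange interpolant of $Q/\bar\omega$ at the distinct points among $T_L(t_1),\dots,T_L(t_\kappa)$. It has degree less than $\kappa$. Its coefficients are uniformly bounded, by Newton's formula and the mean value theorem for divided differences. Take
\[
v=\psi\cdot(\rho\circ T_L).
\]
Since $\omega(t_i)=0$, we have $\psi(t_i)=\bar\omega(T_L(t_i))$, and so $v(t_i)=h_k(t_i)$. The degree of $v$ is at most $2p\kappa+L\kappa\le3L\kappa$. Finally, $2T_mT_{lL}=T_{m+lL}+T_{|m-lL|}$, and both indices have the same level as $m$ when $L\nmid m$. Thus $v\in V$.
\end{proof}

\subsubsection*{Step 5: The Activation}

\begin{proof}[Proof of Proposition~\ref{prop:key}]
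\emph{Construction.} Enumerate all tests effectively as $\tau_1,\tau_2,\dots$. Let $\xi_k=\exp(\sqrt{p_k})$, where $p_k$ is the $k$th prime. The square roots of the primes are linearly independent over $\Q$, so the $\xi_k$ are algebraically independent by the Lindemann--Weierstrass theorem. Put $\phi_0=0$ and $\phi_k=\phi_{k-1}+a_kh_k$, where $a_k$ is the largest number of the form $2^{-j}\xi_k$, $j\in\N$, such that:
\begin{enumerate}
\item[(a)] $a_k\sum_i|c_i|(k+1)^i\le\eta2^{-k}$, where $h_k(t)=\sum_ic_it^i$;
\item[(b)] for all $i,D\le k$, the function $s\mapsto\alt_{\tau_i,D}(\phi_{k-1}+sh_k)$ is constant on $(0,a_k]$.
\end{enumerate}
Such a number exists, because the finitely many functions in (b) are bounded by~\eqref{eq:poly}, take integer values, and have semi-algebraic level sets. The $a_k$ are algebraically independent.

By (a), the $\phi_k$ converge locally uniformly on $\mathbb C$ to an entire function $\phi$ with $|\phi|\le\eta$ on the disc of radius $2$. Cauchy's estimate gives $|\phi'|\le\eta$ on $\I$. Let $\sigma=\clip+\phi\circ\clip$.

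\emph{The identity~\eqref{eq:read}.} Summing a geometric series gives
\[
\sum_{j=0}^{2L_e-1}(-1)^jT_m\big(\cos(\theta-\pi j/L_e)\big)=
\begin{cases}2L_e\cos m\theta&\text{if }m\equiv L_e\pmod{2L_e},\\0&\text{otherwise.}\end{cases}
\]
The congruence says that $m$ has level $e^2$. On $\I$ we have $\sigma=T_1+\sum_ka_kh_k$, and only $h_{k_e}$ involves this level. Hence~\eqref{eq:read} holds with $\alpha_e=2L_ea_{k_e}$.

\emph{Polynomial bounds for tests.} Let $\tau=\tau_i$ have $r$ graph symbols, with intervals from $\mathcal J_r$. Given $D$, put $k_*=\max\{i,D,C_r\kappa_\tau(D)\}$. For $k>k_*$, Lemmas~\ref{lem:interp} and~\ref{lem:stable} show that the constant value in (b) is $\alt_{\tau,D}(\phi_{k-1})$. Hence $\alt_{\tau,D}(\phi_k)=\alt_{\tau,D}(\phi_{k_*})$ for all $k\ge k_*$. By~\eqref{eq:lsc} and~\eqref{eq:poly},
\begin{equation}\label{eq:final}
\alt_{\tau,D}(\phi)\le\alt_{\tau,D}(\phi_{k_*})\le(2(D+k_*))^{C_\tau},
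\end{equation}
and the right side is bounded by a polynomial in $D$.

\emph{Polynomial bounds for templates.} Let $\Phi$ be a template with one free variable. Take $r$ and $\mathcal T$ from Lemma~\ref{lem:local}, and then use the cover $\mathcal J_r$. Let $X'$ be one of the finite sets in that lemma, defined by $\Psi\in\mathcal T$, and suppose it is non-empty. For small $c>0$, the function $d_{X'}-c$ is negative on $X'$ and positive at the midpoints between consecutive points of $X'$. By Lemma~\ref{lem:minmax}, some filling of $\mathsf S-c$ has the same signs, where $\mathsf S$ depends only on $\Psi$ and $c$ occupies a new slot. Thus $|X'|\le\alt_{\tau,D}(\phi)$, where $\tau$ is the test formed by $\mathsf S-c$ and the intervals used to define $X'$.

Only finitely many tests arise from $\Phi$ in this way, and~\eqref{eq:final} applies to each. So, under interpretations of degree $D$ with all graph symbols equal to $\Gamma$, the set defined by $\Phi$ has at most $\operatorname{poly}_\Phi(D)$ boundary points, and hence at most $\operatorname{poly}_\Phi(D)$ components.

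\emph{Sharpness.} The structure $\R_\sigma$ is generated by $\Gamma$. It is a reduct of $\R_{\mathrm{an}}$, so it is o-minimal. Let $\Omega$ be the smallest filtration in Fact~\ref{fact:presharp}. Each operation raises the format, so a member of $\Omega_{F,D}$ is obtained by a tree of operations of depth at most $F$. The leaves of the tree are $\Gamma$ and zero sets of polynomials of degree at most $D$ in at most $F$ variables. For each $F$, there are finitely many shapes of such trees.

Each shape becomes a template under the homeomorphism $x=u/(1-u^2)$ from $(-1,1)$ to $\R$. Indeed, clearing denominators turns the polynomials into polynomials of degree at most $2FD$, and $u\ne\pm1$ is the negation of a polynomial equation. The condition $(x_1,x_2)\in\Gamma$ becomes
\[
\exists v_1,v_2\in\I:\quad(v_1,v_2)\in\Gamma,\quad v_1(1-u_1^2)=u_1,\quad v_2(1-u_2^2)=u_2.
\]
The bound for templates now gives axiom (i) of Definition~\ref{def:sharp}. Thus $\Omega$ is presharp, and $\sigma$ is sharp by Fact~\ref{fact:presharp}.

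\emph{Computability.} Suppose that $e\mapsto Q_e$ is partial computable. At each even index $k$, run the computations for $e\le k$ for $k$ steps. Put $h_k=Q_e\circ T_{L_e}$ for the least unused $e$ whose computation has halted and for which this polynomial has degree at most $k$. If there is no such $e$, put $h_k=0$. Every $e\in\mathcal E$ is eventually used, and the sequence $(h_k)$ is computable.

Conditions (a) and (b) are parameter-free first-order conditions on $(a_1,\dots,a_k)$ over the real field. Formulas for them can be computed: to bound the values in (b), search for an $M$ such that $\{u:\alt_{\tau_i,D}(q_u)\ge M\}$ is empty. Fact~\ref{fact:sa} reduces the conditions to the signs of finitely many non-zero rational polynomials. None of these vanishes at a candidate tuple, since the tuple is algebraically independent. The signs can therefore be found by numerical evaluation. So the exponent $j$ defining $a_k$ is computable from $k$, and the tail bound in (a) makes $\sigma$ computable.
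\end{proof}

\begin{remark}[Only the Constants Depend on the Stored Data]
The degree of $\kappa_\tau$ and the exponent $C_\tau$ depend only on the expression in $\tau$. Hence, for each template, the exponent of $D$ in our component bound is the same for all choices of $(Q_e)$.
\end{remark}

\subsection{Proofs of the Main Lower Bounds}

For $M\in\N_+$, put $\Delta=1/(M2^M)$ and list $\{-1,1\}^M$ lexicographically as $\epsilon(0),\dots,\epsilon(2^M-1)$. For $1\le i\le M$ and $0\le b<2^M$, the numbers $(i+bM)\Delta$ are distinct and lie in $(0,1]$. Their cosines are therefore distinct and positive. By interpolation and rational approximation, there is an odd rational polynomial $Q^{(M)}$ with
\begin{equation}\label{eq:table}
\big|Q^{(M)}\big(\cos((i+bM)\Delta)\big)-\epsilon_i(b)\big|<\tfrac1{10}\qquad\text{for all }i,b.
\end{equation}
The inequalities are strict, so such a polynomial can be computed from $M$ by a dovetailed search. Write $\mathbf v(\theta)=(\cos\theta,\sin\theta)$.

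\begin{lemma}[Reading the Stored Table]\label{lem:shatter}
If $Q_e=Q^{(M)}$ in Proposition~\ref{prop:key}, then $\VC(\mathcal N_n^\sigma)\ge M$ for all $n\ge2L_e$.
\end{lemma}

\begin{proof}
Write $L=L_e$. Take the inputs $x_i=\mathbf v(i\Delta/L)$. For the pattern $\epsilon(b)$, take $w_j=\mathbf v((\pi j-bM\Delta)/L)$ and $c_j=(-1)^j$ for $0\le j<2L$, and give any other neurons output weight $0$. The value of this network at $x_i$ is the left side of~\eqref{eq:read} at $\theta=(i+bM)\Delta/L$. By~\eqref{eq:table}, its sign is $\epsilon_i(b)$.
\end{proof}

In both theorems we may decrease $\eta$ to a rational number. The VC dimensions are finite by o-minimality~\cite{Las,source}.

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Apply Proposition~\ref{prop:key} with $\mathcal E=\N_+$ and $Q_e=Q^{(M_e)}$, where $M_e=\max\{\Lambda(n):n<2L_{e+1}\}$. Since $2L_1=4$, each $n\ge4$ satisfies $2L_e\le n<2L_{e+1}$ for some $e$. Lemma~\ref{lem:shatter} gives $\VC(\mathcal N_n^\sigma)\ge M_e\ge\Lambda(n)$. The sample bound is Fact~\ref{fact:pac}.
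\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:comp}]
Let $\mu_0,\mu_1,\dots$ be an effective list of the partial computable functions on $\N$. For $e=2^c(2i+1)$, put $M_e=\mu_c(i)+1$ whenever this is defined. Then $e\mapsto Q^{(M_e)}$ is partial computable, so Proposition~\ref{prop:key} gives a computable sharp activation.

Let $\Lambda$ be computable; we may assume that it is non-decreasing. Choose $c$ with $\mu_c(i)=\Lambda(2^{2^i})$ for all $i$, and put $e_i=2^c(2i+1)$. For large $n$, choose $i$ with $2L_{e_i}\le n<2L_{e_{i+1}}$. For large $i$ we have $e_{i+1}^2+1\le2^i$, and so $n\le2^{2^i}$. By Lemma~\ref{lem:shatter},
\[
\VC(\mathcal N_n^\sigma)\ge M_{e_i}=\Lambda(2^{2^i})+1>\Lambda(n).\qedhere
\]
\end{proof}

\subsection{Proofs for the Other Settings}

\begin{proof}[Proof of Corollary~\ref{cor:arch}]
The class in (i) contains $\mathcal N_n^\sigma$. For (ii), it suffices to prove the analogue of Lemma~\ref{lem:shatter}, whose notation we keep. Let the $i$th input consist of the $L$ tokens $\mathbf v((i\Delta-2\pi t)/L)$, $0\le t<L$, followed by zero tokens. Take $w=\mathbf v(-bM\Delta/L)$ and $w'=\mathbf v((\pi-bM\Delta)/L)$. A zero token contributes $\sigma(0)-\sigma(0)=0$. On the other tokens, $w$ produces the even terms of~\eqref{eq:read} at $\theta=(i+bM)\Delta/L$, and $w'$ produces the odd terms. The output therefore has sign $\epsilon_i(b)$.
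\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:reg}]
Choose $e$ with $2L_e\le n<2L_{e+1}$. Let the input be uniform on the $M_e\ge\Lambda(n)$ points of Lemma~\ref{lem:shatter}, and let the label always be $1$. Given a sample, choose the pattern which is $+1$ exactly on the sampled points, and divide the output weights by $\alpha_e$. By~\eqref{eq:table}, the loss is at most $1/100$ at sampled points and equals $1$ at all other points. The latter carry at least half of the mass.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:eff}]
For $e\in\N_+$, let $X_e$ be the set of $t\in\I$ such that
\[
\sum_{j=0}^{2L_e-1}(-1)^j\sigma\big(t\cos(\pi j/L_e)+\sqrt{1-t^2}\,\sin(\pi j/L_e)\big)>0.
\]
The constants are algebraic, so a parameter-free formula for $X_e$ can be computed from $e$. If $M_e$ is defined, then $X_e=\{t\in\I:Q^{(M_e)}(T_{L_e}(t))>0\}$ by~\eqref{eq:read}. The alternating pattern in~\eqref{eq:table} shows that this set has at least $M_e/2$ components.

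An algorithm as in the statement would thus give a computable $g:\N_+\to\N$ with $M_e\le g(e)$ whenever $M_e$ is defined. Choose $c$ with $\mu_c(i)=\max_{e\le2^i}g(e)$. For large $i$, the index $e=2^c(2i+1)$ is at most $2^i$, so $M_e=\mu_c(i)+1>g(e)$. This is a contradiction.

Finally, in an effectively o-minimal structure, the format of a set built from finitely many fixed sets is bounded computably in terms of its defining formula, and the number of components is bounded computably in terms of the format~\cite[Section 1.5]{Bin}. That would give the algorithm just excluded.
\end{proof}

\end{document}
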